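# The Elimination algorithm for smooth elliptic diffusions: the limiting flow and the number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonin's Elimination algorithm solves the optimal stopping problem for a Markov chain by repeatedly removing the states where one more step is better than stopping. He left open what boundary conditions arise when the chain is replaced by a diffusion. We give an answer in every dimension for uniformly elliptic, possibly nonreversible, diffusions with smooth coefficients and reward. We assume a barrier that bounds the continuation region, and a regular level set of the generator applied to the reward. The algorithm becomes a flow of sets whose boundary advances at the greatest permitted speed wherever smooth fit fails. The flow reaches the closure of the continuation region at a finite time $t_*$. For all but countably many values of the observation cost, it is the limit of the parallel algorithm on lattices of mesh $h\to0$. For almost every cost, the algorithm on the lattice of mesh $1/n$ terminates after $(t_*+o(1))n$ rounds, although the number of states is of order $n^d$.

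**Key words:** optimal stopping, diffusion, the elimination algorithm, policy iteration, free boundary, smooth fit

## 1 Introduction

In the optimal stopping problem (OSP) for a Markov chain, a state where one more step is better than stopping cannot belong to the stopping set. Sonin (1999a, 1999b) built the *Elimination algorithm* (EA) on this observation. Such states are removed, the chain is watched only on the remaining ones, and the test is repeated.

In the *parallel mode*, each round removes all states that fail the test. The resulting sets are those of the forward improvement iteration of Irle (1980, 2006) and of the algorithm of Chandrasekaran (1970). They are also those of Howard's policy iteration, or of the primal-dual active set method (Hintermüller, Ito and Kunisch (2002)), started from immediate stopping.

Remark 4 of Sonin (1999a) proposes to do the same for a diffusion, using its generator $A$ in the test, and poses the resulting boundary conditions as an open problem. The difficulty appears after the first round. With reward $g$ and observation cost $c$, that round removes $\{Ag>c\}$, and then the same test removes nothing more. All further progress takes place on the boundary of the removed set.

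One-dimensional diffusions have been treated by the related method of payoff modification (Presman (2014)), and Muthuraman (2008) moves an exercise boundary according to the failure of smooth fit. Forward algorithms have been developed for continuous-time chains by Miclo and Villeneuve (2021), with longer look-ahead by Christensen, Irle and Lemburg (2021), and for stopping games by Le (2026). Egami and Koike (2026) construct algorithms for general stopping problems from a duality gap. To our knowledge, the motion that the EA itself produces in the diffusion limit has not been identified.

A related question is the number of rounds. The standard bound is the number of states, and in general its order is attained; see Bokanowski, Maroso and Zidani (2009) and Reisinger and Witte (2012). On a $d$-dimensional lattice of mesh $h$ this bound is of order $h^{-d}$. The obvious lower bound, one layer of states per round, is of order $h^{-1}$.

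We answer both questions for smooth uniformly elliptic diffusions, under assumptions (A1)–(A3) of Section 3. Let $K$ be the convex hull of the steps of the lattice chain and $H(\nu)=\max_{k\in K}k\cdot\nu$. We construct growing sets $\Phi_t$, with $\Phi_0=\{Ag\ge c\}$, and functions $v_t$ such that

$$Av_t=c\ \text{ inside }\Phi_t,\qquad v_t=g\ \text{ outside }\Phi_t .$$

Where the boundary and $v_t$ are smooth, the outward normal $\nu$ and the normal velocity $V$ satisfy

$$0\le V\le H(\nu),\qquad \big(H(\nu)-V\big)\,\partial_\nu(v_t-g)=0. \tag{1}$$

We neither assume nor claim that the boundary is smooth, and Theorem 1 gives the exact meaning of (1). It also shows that the flow solves the OSP at a finite time $t_*$. Theorem 2 shows that the EA converges to this flow for all but countably many $c$. It also shows that, for almost every $c$ and $h=1/n$, the number of rounds is asymptotic to $t_*/h$.

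Several tools are borrowed. Passage to the limit follows Barles and Souganidis (1991). Nondegeneracy and porosity are classical in the obstacle problem (Caffarelli (1998); Karp, Kilpeläinen, Petrosyan and Shahgholian (2000)). Maximizing a subsolution over balls is due to Caffarelli (1987); for variable coefficients see Cerutti, Ferrari and Salsa (2004). Discarding countably many values of a monotone parameter is familiar from level set flows.

Section 2 describes the parallel EA, and Section 3 the diffusion and its approximations. Section 4 defines the flow, derives the two theorems from three lemmas, and gives an example. The lemmas are proved in Sections 5, 6 and 7.

## 2 State reduction in the parallel mode

Let $P$ be a substochastic matrix on a countable set, with finitely many nonzero entries in each row and column. Missing mass represents discounting. Assume that the chain leaves every finite set with probability one. A step lasts $h^2$ units of time and costs $ch^2$, and stopping at $x$ brings $g(x)$. Put

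$$A_h=h^{-2}(P-I),\qquad f_h=A_hg-c .$$

Suppose that a finite set $D_k$ has been eliminated. Let $w_k$ be the gain, over immediate stopping, from waiting until the exit from $D_k$:

$$A_hw_k+f_h=0\ \text{ on }D_k,\qquad w_k=0\ \text{ off }D_k .$$

Put $a_k=A_hw_k+f_h$. For $x\notin D_k$,

$$h^2a_k(x)=h^2f_h(x)+Pw_k(x). \tag{2}$$

This is the gain from one step of the reduced chain, so the parallel EA is

$$D_0=\emptyset,\qquad D_{k+1}=D_k\cup\{a_k>0\}.$$

The following properties are well known.

**Proposition 1.** *Suppose that $A_h\psi+f_h\le0$ for some finitely supported $\psi\ge0$. Then:*

*(a) $D_1=\{f_h>0\}$, and for $k\ge1$ every state of $D_{k+1}\setminus D_k$ has a transition into $D_k$.*

*(b) $w_{k+1}-w_k\ge h^2a_k^+$, $\;0\le w_k\le\psi$, and $D_k=\{w_k>0\}$.*

*(c) There is a first $N$ with $D_{N+1}=D_N$, and $g+w_N$ is the value function.*

*Proof:* Part (a) follows from (2). Since $f_h\le0$ where $\psi=0$, all the sets $D_k$ are finite. The difference $w_{k+1}-w_k$ vanishes off $D_{k+1}$, and

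$$-A_h(w_{k+1}-w_k)=a_k^+\quad\text{on }D_{k+1}. \tag{3}$$

It is therefore the expected sum of $h^2a_k^+$ before the exit from $D_{k+1}$. The maximum principle gives $w_k\le\psi$. This proves (b) and termination. Finally, $w_N\ge0$, $a_N\le0$ and $w_Na_N=0$, which is the Bellman equation. ∎

## 3 The OSP for a diffusion

Let $J\subset\mathbb Z^d\setminus\{0\}$ be a finite symmetric set containing the coordinate unit vectors, and let $K$ be its convex hull. For $\xi\in J$, let $\alpha_\xi=\alpha_{-\xi}$ and $\beta_\xi=-\beta_{-\xi}$ be smooth functions on $\mathbb R^d$, bounded with all their derivatives, with $\inf\alpha_\xi>0$. Let $\rho\ge0$ be the discount rate. On $h\mathbb Z^d$ put

$$A_h\varphi(x)=h^{-2}\sum_{\xi\in J}\big(\alpha_\xi(x)+h\beta_\xi(x)\big)\big(\varphi(x+h\xi)-\varphi(x)\big)-\rho\varphi(x).$$

Multiplying $A_h$ and $c$ by the same positive constant does not change the eliminated sets. We may therefore assume that $P=I+h^2A_h$ is substochastic for small $h$. The limiting operator is

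$$A\varphi=\operatorname{tr}(\sigma^2\nabla^2\varphi)+b\cdot\nabla\varphi-\rho\varphi,\qquad \sigma^2=\tfrac12\sum\alpha_\xi\,\xi\xi^{T},\quad b=\sum\beta_\xi\,\xi ,$$

where $\sigma$ is symmetric and positive definite. Every uniformly elliptic diffusion whose coefficients are bounded with all derivatives can be represented in this way, by the decomposition of Motzkin and Wasow (1953) and a partition of unity.

Put $f=Ag-c$. We assume:

**(A1)** $g$ is smooth, and $Ag$ and the derivatives of $g$ of order at least two are bounded.

**(A2)** There is a smooth compactly supported $\psi\ge0$ with $\sup(A\psi+f)<0$.

**(A3)** The set $\{f>0\}$ is nonempty, and $\nabla f\ne0$ on $\{f=0\}$.

We call $c$ *admissible* if (A2) and (A3) hold. Condition (A2) holds, for example, if $\rho>0$ and $\limsup_{|x|\to\infty}f<0$: take a large multiple of a slowly varying cutoff. The second part of (A3) holds for almost every $c$ by Sard's theorem. If $c$ is admissible, so is $c+\varepsilon$ for small $\varepsilon>0$.

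Throughout, $h$ is small and $C$ denotes positive constants independent of $h$ and of the round. Balls $B(x,r)$ are open, $B_r=B(0,r)$, and $Q$ is a closed ball containing the support of $\psi$. For a lattice set, $|S|$ is $h^d$ times the number of its points. For other sets it is Lebesgue measure.

Let $Z$ be the diffusion. The value function of its OSP is $g+u$, where

$$u(x)=\sup_\tau E_x\int_0^\tau e^{-\rho s}f(Z_s)\,ds$$

and $\tau$ runs over bounded stopping times. The continuation region is $\Omega=\{u>0\}$. Since $f_h\to f$ uniformly, Proposition 1 applies. We write $N_h=N$, $u^h=w_N$ and $\Omega_h=D_N$. Both $\Omega$ and $\Omega_h$ lie in $Q$.

Differential inequalities are understood in the viscosity sense. Let $\mathcal S(f)$ be the class of upper semicontinuous, compactly supported functions $w\ge0$ such that $Aw+f\ge0$ at every point where $w>0$. We use the following standard facts (Crandall, Ishii and Lions (1992); Barles and Souganidis (1991)).

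*Comparison.* Let $O$ be bounded and open, $w$ upper semicontinuous and $W\ge0$ lower semicontinuous on $\overline O$. If $Aw+f\ge0$ on $O\cap\{w>0\}$, $AW+f\le0$ in $O$, and $w\le W$ on $\partial O$, then $w\le W$ in $O$.

*The value function.* The function $u$ is continuous, belongs to $\mathcal S(f)$, and satisfies $Au+f\le0$ everywhere. Hence $w\le u\le\psi$ for all $w\in\mathcal S(f)$. Also $u^h\to u$ uniformly.

*Stability.* The upper semicontinuous envelope of a supremum of members of $\mathcal S(f)$ is in $\mathcal S(f)$. For any choice of rounds $k(h)$, define the *upper* and *lower limits* of $w_{k(h)}$ at $x$ as the $\limsup$ and $\liminf$ of $w_{k(h)}(y)$ as $h\to0$ and $y\to x$. The upper limit is in $\mathcal S(f)$. The lower limit $W$ satisfies $AW+f\le0$ in any open set whose lattice points lie in $D_{k(h)}$ for small $h$.

We also need the inclusion

$$\{f\ge0\}\subset\Omega. \tag{4}$$

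Clearly $\{f>0\}\subset\Omega$. By (A3), a zero $y$ of $f$ lies on the boundary of a ball $B(x,r)\subset\{f>0\}$. Hopf's lemma gives $u\ge\kappa(r^2-|\cdot-x|^2)^+$ for some $\kappa>0$. If $u(y)=0$, this convex kink touches $u$ from below at $y$, contradicting $Au+f\le0$.

## 4 The Elimination flow

Call a compact set *eliminable* if it is the support of a member of $\mathcal S(f)$. This is the counterpart of the identity $D_k=\{w_k>0\}$. An *elimination path* for $f$ is a family $(F_t)_{t\ge0}$ of eliminable sets such that

$$F_0\subset\{f\ge0\},\qquad F_s\subset F_t\subset F_s+(t-s)K\quad(s\le t). \tag{5}$$

Let $\Phi_t$ be the closure of the union of the sets $F_t$ over all elimination paths. By stability $\Phi_t$ is eliminable, and (5) is preserved. Thus $(\Phi_t)$ is the greatest elimination path. We call it the *Elimination flow*.

Let $u_t$ be the greatest member of $\mathcal S(f)$ supported in $\Phi_t$, and put

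$$v_t=g+u_t,\qquad t_*=\inf\{t:\Phi_t=\overline\Omega\}.$$

**Theorem 1 (Elimination in continuous time).** *Assume (A1)–(A3).*

*(a) $\Phi_0=\{f\ge0\}$, $\Phi_t\subset\overline\Omega$, and $0<t_*<\infty$. For $t\ge t_*$ we have $\Phi_t=\overline\Omega$, and $v_t$ is the value function.*

*(b) In the interior of $\Phi_t$, the function $v_t$ is smooth and $Av_t=c$.*

*(c) Suppose that $u_t\ge\kappa(r^2-|\cdot-x|^2)$ on $B(x,r)$ for some $\kappa>0$. Then $\Phi_{t+s}\supset B(x,r)+sK$ for all small $s>0$.*

At a smooth boundary point where $\partial_\nu u_t\ne0$, part (c) applies to a small interior tangent ball and gives $V\ge H(\nu)$. Together with (5), this is the boundary condition (1).

Write $D^h(t)$ and $w^h(t)$ for $D_k$ and $w_k$ with $k=1+\lfloor t/h\rfloor$. For $m>0$, let $N_h(m)$ be the first $k$ with $\max(u^h-w_k)\le h^m$.

**Theorem 2 (The limit of the algorithm).** *Assume (A1).*

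*(a) For every admissible $c$ and every $m>0$,*
$$t_*\le\liminf_{h\to0}hN_h(m)\le\limsup_{h\to0}hN_h(m)<\infty .$$

*(b) For all admissible $c$ outside a countable set, $D^h(t)\to\Phi_t$ in the Hausdorff metric, uniformly in $t\ge0$, and $hN_h(m)\to t_*$ for every $m>0$. For such $c$ and almost every $t$, the upper and lower limits of $w^h(t)$ equal $u_t$ almost everywhere.*

*(c) For almost every admissible $c$, the number of rounds to exact termination satisfies*
$$\lim_{n\to\infty}N_{1/n}/n=t_* .$$

The proofs rest on three lemmas, each under (A1)–(A3). The first says that the algorithm cannot outrun the flow.

**Lemma 1.** *Every sequence $h\to0$ has a subsequence along which $D^h(t)$ converges in the Hausdorff metric, locally uniformly in $t$, to an elimination path $(F_t)$ with $F_0=\{f\ge0\}$. The set $F_t$ is the support of the upper limit of $w^h(t)$ along this subsequence. Moreover $\Omega_h\to\overline\Omega$.*

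The second bounds the remaining time by the remaining volume, whatever the shape of the remaining set.

**Lemma 2.** *Let $\gamma=1/\max(d,3)$. There are $C$, $\theta\in(0,1)$ and, for each $m>0$, a constant $C_m$ such that for all $k\ge0$*
$$hN_h(m)\le hk+C\,|\Omega_h\setminus D_k|^{\gamma/2}+C_m h^\theta\log(1/h).$$

The third says that the algorithm keeps pace with every path that can afford a slightly higher cost.

**Lemma 3.** *Let $0<\varepsilon\le1$ and let $(F_t)$ be an elimination path for $f-\varepsilon$. There is $r>0$ such that, for each $t$ and all small $h$, the set $D^h(t)$ contains all lattice points of $F_t+B_{r/2}$.*

We shall use one barrier twice. For a ball $B(x,r)$ and $\delta>0$ put

$$\chi_{x,r}(y)=\Lambda\,\ell(\ell+\delta),\qquad \ell=r-|y-x| .$$

On the shell $|\ell|\le2\delta$ we have $A\chi_{x,r}=2\Lambda|\sigma\nabla\ell|^2+O(\Lambda\delta/\min(r,1))$. We can therefore fix $\Lambda$ and $\delta_0\le1/10$, depending only on the data, so that

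$$A\chi_{x,r}+f\ge1\ \text{ on }\{|\ell|\le2\delta\}\qquad\text{whenever }\delta\le\delta_0\min(r,1). \tag{6}$$

*Proof of Theorem 1:* (a) Lemma 1 gives $\Phi_0=\{f\ge0\}$, and $u_t\le u$ gives $\Phi_t\subset\overline\Omega$. By Lemma 2 with $k=0$, there is a finite $t$ with $\max(u^h-w^h(t))\le h$ for small $h$. The path of Lemma 1 then has $F_t=\overline\Omega$, so $t_*<\infty$. By (5), $\Phi_t=\overline\Omega$ for all $t\ge t_*$, and then $u_t=u$. By (4), $\Phi_0\ne\overline\Omega$, so $t_*>0$.

(b) We first show that any $w\in\mathcal S(f)$ satisfies $Aw+f\ge0$ at every point $x$ of its support. Otherwise $w(x)=0$, and there is a smooth $\varphi\ge w$ near $x$ with $\varphi(x)=0$ and $A\varphi(x)+f(x)<0$. Adding a small multiple of $|\cdot-x|^2$, we may assume that $\varphi>w$ except at $x$.

Take a small ball $B$ about $x$, and then a point $y$ with $w(y)>0$ very close to $x$. The translate $\varphi_y=\varphi(\cdot-y+x)$ is nonnegative and satisfies $A\varphi_y+f<0$ in $B$. It exceeds $w$ on $\partial B$, while $\varphi_y(y)<w(y)$. Hence $w-\varphi_y$ has a positive interior maximum at a point where $w>0$, which is impossible.

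Now take a closed ball in the interior of $\Phi_t$. Inside it, replace $u_t$ by the solution of $Az+f=0$ with boundary data $u_t$, defined as the decreasing limit of solutions with continuous data. By what was just proved, $z\ge u_t$. The modified function is in $\mathcal S(f)$ and is supported in $\Phi_t$, so maximality gives $u_t=z$.

(c) Choose $\delta$ as in (6) with $3\Lambda\delta^2<\kappa r\delta/2$, and let $|x'-x|\le\delta/4$. Replace $u_t$ by $\max(u_t,\chi_{x',r})$ on the shell $r-\delta<|y-x'|<r$. Near the inner sphere, $u_t\ge\kappa r\delta/2>\chi_{x',r}$, and on the outer sphere $\chi_{x',r}=0$. By (6) the new function is in $\mathcal S(f)$. Its support is $\Phi_t\cup\overline B(x',r)$.

Taking unions, we see that $\Phi_t\cup(\overline B(x,r)+sK)$ is eliminable for $0\le s\le s_0$, where $s_0K\subset B_{\delta/4}$. Follow the flow up to time $t$, then follow these sets, and then remain constant. This is an elimination path, so the flow contains it. ∎

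*Proof of Theorem 2:* (a) The upper bound is Lemma 2 with $k=0$. If $hN_h(m)<t$ along a sequence, then $w^h(t)\to u$ along it. Lemma 1 gives $\Phi_t=\overline\Omega$, so $t\ge t_*$.

(b) We indicate the cost by a superscript. A path for a higher cost is a path for a lower one. Hence each of the three terms in the bracket of

$$\mu(c)=\int_0^\infty e^{-t}\Big[\,|\Phi^c_t|+\int u^c_t\,dx-\int e^{-|x|}\operatorname{dist}(x,\Phi^c_t)\,dx\Big]dt$$

is nonincreasing in $c$. So $\mu$ is continuous outside a countable set. Fix a point of continuity $c$. By monotone convergence, for almost every $t$, as $\varepsilon\downarrow0$,

$$|\Phi_t^{c+\varepsilon}|\uparrow|\Phi^c_t|,\qquad u_t^{c+\varepsilon}\uparrow u^c_t\ \text{ a.e.},\qquad \overline{\textstyle\bigcup_{\varepsilon>0}\Phi_t^{c+\varepsilon}}=\Phi^c_t . \tag{7}$$

Let $(F_t)$ be any limit from Lemma 1. Then $F_t\subset\Phi^c_t$, and Lemma 3 gives $F_t\supset\Phi_t^{c+\varepsilon}$. Thus $F_t=\Phi_t^c$ for almost every $t$, and by (5) for every $t$. This proves locally uniform convergence. For $t\ge t_*$ we have $D^h(t_*)\subset D^h(t)\subset\Omega_h$, so the convergence is uniform on $[0,\infty)$.

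The upper limit of $w^h(t)$ is in $\mathcal S(f)$ and is supported in $\Phi_t^c$, so it is at most $u_t^c$. By Lemma 3 and comparison, the lower limit is at least $u_t^{c+\varepsilon}$. Now (7) gives the statement about values.

Next take $t>t_*$ satisfying (7). Lemma 1 gives $\limsup|\Omega_h|\le|\overline\Omega|$. Lemma 3 gives

$$\liminf|D^h(t)|\ge\sup_{\varepsilon>0}|\Phi_t^{c+\varepsilon}|=|\overline\Omega| .$$

Hence $|\Omega_h\setminus D^h(t)|\to0$, and Lemma 2 yields $\limsup hN_h(m)\le t$. Let $t\downarrow t_*$ and use (a).

(c) Fix an admissible $c_0$ and consider costs $c\ge c_0$, for which the same $\psi$ and $Q$ can be used. If $c<c'$ and $u^{h,c'}(x)>0$, the optimal rule for $c'$ makes at least one step from $x$. Therefore

$$u^{h,c}(x)\ge u^{h,c'}(x)+h^2(c'-c).$$

For a fixed $x$, the costs with $0<u^{h,c}(x)\le h^{d+4}$ thus form a set of measure at most $h^{d+2}$. There are $O(h^{-d})$ lattice points in $Q$. By the Borel–Cantelli lemma, for almost every $c$ and all large $n$, we have $u^h>h^{d+4}$ throughout $\Omega_h$ when $h=1/n$. Since $w_k=0$ off $D_k$, it follows that $N_h=N_h(d+4)$. Now apply (b). ∎

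*Remark 1:* No other order of elimination needs fewer rounds. If $D\subset D'$ are produced by two runs of the EA, the maximum principle orders the corresponding functions $w$, and (2) orders the gains outside $D'$. By induction, any run has eliminated a subset of $D_k$ after $k$ rounds. Theorem 2 gives no lower bound for other methods, such as multigrid.

*Remark 2:* For a given OSP, the flow depends on the approximating chain only through $K$. Theorem 1 remains true for any compact convex $K$ with $0$ in its interior, in particular for the Euclidean ball. Indeed, a path for one such set becomes a path for another when slowed by a constant factor.

*Remark 3:* We do not know whether exceptional admissible costs actually occur in Theorem 2. Degenerate diffusions, finite horizons and nonsmooth rewards are not covered by our assumptions.

*Example:* By (5), $t_*$ is at least the smallest $t$ with $\overline\Omega\subset\Phi_0+tK$. The following illustration, in which we neglect the widths of three narrow bumps, shows why it can be larger. Let $d=1$, $A=\frac12\frac{d^2}{dx^2}$, $K=[-1,1]$ and $c=1$. Let $Ag$ consist of symmetric bumps of masses $2,10,2$ at the points $-4,0,4$.

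An eliminated interval on which $f$ is symmetric has smooth fit at its ends when the integral of $f$ over it vanishes. The three intervals initially grow at unit speed. At time $1$ the side intervals reach $\pm[3,5]$ and stop. At time $3$ the central interval meets them, smooth fit at $\pm5$ is lost, and these points move again. They reach $\pm7$ at time $t_*=5$, although every point of $\Omega=(-7,7)$ is within distance $3$ of $\Phi_0$.

## 5 The proof of Lemma 1

We begin with a nondegeneracy property of the eliminated sets.

**Proposition 2.** *Let $x\in D_k$, $r\le1$ and $f_h\le-\kappa<0$ on $B(x,r)$. Then $w_k(y)\ge\kappa r^2/C$ at some lattice point $y$ with $|y-x|\le r+Ch$.*

*Proof:* For large $C$, the function $\varphi=w_k-\kappa|\cdot-x|^2/C$ satisfies $A_h\varphi>0$ on $D_k\cap B(x,r)$. Since $\varphi(x)>0$, the maximum principle gives a point $y$ outside this set and adjacent to it with $\varphi(y)>0$. Then $w_k(y)>0$, so $y\in D_k$, and hence $|y-x|\ge r$. ∎

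*Proof of Lemma 1:* For $k\ge1$ we have $D_k\subset D_{k+1}\subset D_k+hK$, and all these sets lie in $Q$. The Arzelà–Ascoli argument gives a subsequence converging to a family $(F_t)$ that satisfies (5). By (A3), $D_1\to\{f\ge0\}$.

Let $w\in\mathcal S(f)$ be the upper limit of $w^h(t)$. Its support is contained in $F_t$. Conversely, comparison with small paraboloids shows that $w>0$ on $\{f>0\}$, so the support contains $\{f\ge0\}$. If $x\in F_t$ and $f(x)<0$, Proposition 2 shows that $w$ is positive somewhere in every ball about $x$. Thus the support of $w$ is $F_t$.

The same argument applied to $u^h\to u$ gives $\Omega_h\to\overline\Omega$. ∎

## 6 The proof of Lemma 2

We use the discrete Harnack inequality of Kuo and Trudinger (1990) in the following form. If $\varphi\ge0$ and $|A_h\varphi|\le M$ on $h\mathbb Z^d$, then

$$\varphi(y)\le C\big(\varphi(z)+M|y-z|^2\big)\qquad(|y-z|\le1). \tag{8}$$

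It applies to $u^h$, because $A_hu^h=-f_h$ on $\Omega_h$ and $0\le A_hu^h\le-f_h$ elsewhere.

**Proposition 3.** *There is $\eta>0$ such that $|\{0<u^h\le s\}|\le C(s+h^2)^\eta$ for all $s>0$.*

*Proof:* We may assume that $s$ is small. Let $S=\{0<u^h\le s\}$. By (4) and uniform convergence, there are fixed $r_0,\kappa>0$ such that $f_h\le-\kappa$ within distance $r_0$ of $S$.

Take a cube of side $r\in[M(\sqrt s+h),r_0]$ and divide it into $p^d$ equal subcubes, with $p$ odd. We claim that, for large fixed $p$ and $M$, one subcube misses $S$. This is clear if the central one does. Otherwise Proposition 2 gives a point $y$ of the cube with $u^h(y)\ge r^2/C$. If the subcube containing $y$ met $S$, then (8) would give $r^2\le C(s+r^2/p^2)$, which is false for large $p$ and $M$.

Thus each subdivision reduces the volume of the cubes needed to cover $S$ by the factor $1-p^{-d}$. Iterating from side $r_0$ down to side $M(\sqrt s+h)$ proves the claim of the proposition. ∎

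We introduce some notation for the main estimate. Put $L=-A_h$, let $L^*$ be its transpose, and write

$$\langle\varphi,\zeta\rangle=h^d\sum_x\varphi(x)\zeta(x),\qquad |\nabla_h\varphi|^2(x)=h^{-2}\sum_{\xi\in J}\big(\varphi(x+h\xi)-\varphi(x)\big)^2 .$$

Norms $\|\cdot\|_p$ refer to the same normalized counting measure. Three facts will be needed.

First, the rate of the jump $x+h\xi\to x$ minus that of $x\to x+h\xi$ is $h^{-1}(\xi\cdot\nabla\alpha_\xi-2\beta_\xi)(x)+O(1)$. The leading term is odd in $\xi$. Hence, pointwise,

$$|L^*\varphi-L\varphi|\le C\big(|\nabla_h\varphi|+|\varphi|\big). \tag{9}$$

Second, let $G$ be the Green function of $-A$ in a ball larger than $Q$, and put $\pi(y)=\int G(x,y)\,dx$. Near $Q$ this function is smooth and positive, and $A^*\pi=-1$. Hence $L^*\pi\ge1/2$ on $Q$ for small $h$.

Third, the discrete Sobolev inequality and Hölder's inequality give, for $\varphi$ supported in $Q$ and any lattice set $S$,

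$$\|\varphi1_S\|_2\le C|S|^\gamma\|\nabla_h\varphi\|_2 . \tag{10}$$

*Proof of Lemma 2:* In this proof we write $u$ for $u^h$. Put

$$e_k=u-w_k,\qquad q_k=a_k^+,\qquad V_k=|\Omega_h\setminus D_k| .$$

The errors $e_k$ are nonnegative, decrease with $k$, and vanish off $\Omega_h$. They satisfy $e_k=u$ off $D_k$ and $Le_k=a_k$ on $\Omega_h$. The functions $q_k$ have the disjoint supports $D_{k+1}\setminus D_k$. Define

$$E_k=\langle q_k,\sqrt u\rangle,\qquad S_k=h\sum_{j\ge k}E_j,\qquad Y_k=h^2\sum_{j\ge k}\langle q_j^2,u^{-1/2}\rangle,$$

where the last sums run over $\Omega_h$. We shall bound $S_k$ in terms of its own decrement $hE_k$. The square root is used because its concavity absorbs the nonreversibility in (9).

*Step 1.* For $a,b\ge0$ we have

$$b^{3/2}-a^{3/2}-\tfrac32a^{1/2}(b-a)\ge C^{-1}(b^{3/4}-a^{3/4})^2 .$$

Indeed, both sides are homogeneous of the same degree, positive for $a\ne b$, and vanish to exactly second order at $a=b>0$. Applying this to each jump gives, at every lattice point,

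$$L(e_k^{3/2})+C^{-1}|\nabla_he_k^{3/4}|^2\le\tfrac32e_k^{1/2}Le_k\le\tfrac32q_k\sqrt u .$$

Multiply by $\pi$ and sum. Since $L^*\pi\ge1/2$ on $Q$,

$$\|e_k^{3/2}\|_1+\|\nabla_he_k^{3/4}\|_2^2\le CE_k . \tag{11}$$

*Step 2.* Let $s=\sqrt{e_{j+1}}$. On $D_{j+1}$ we have

$$0=A_h(s^2)\ge2sA_hs+C^{-1}|\nabla_hs|^2 .$$

At the points of $D_{j+1}$ where $s>0$, this and (9) give

$$-L^*s\le-\frac{|\nabla_hs|^2}{Cs}+C|\nabla_hs|+Cs\le C's. \tag{12}$$

At a point of $D_{j+1}$ where $s=0$, the preceding inequality forces $|\nabla_hs|=0$. So $-L^*s\le C's$ holds there too.

Put $\varphi_j=\sqrt u-\sqrt{e_{j+1}}$ and $\Delta_j=w_{j+1}-w_j\ge0$. Both vanish off $D_{j+1}$. By Proposition 1(b), on $\Omega_h$,

$$\varphi_j\ge\frac{w_{j+1}}{2\sqrt u}\ge\frac{h^2q_j}{2\sqrt u}.$$

Using (3) and then (12), we obtain for $j\ge k$

$$\tfrac12h^2\langle q_j^2,u^{-1/2}\rangle\le\langle q_j,\varphi_j\rangle=\langle L\Delta_j,\sqrt u\rangle-\langle\Delta_j,L^*\sqrt{e_{j+1}}\rangle\le\langle L\Delta_j,\sqrt u\rangle+C\langle\Delta_j,\sqrt{e_k}\rangle .$$

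Sum over $j\ge k$. Since $\sum_{j\ge k}\Delta_j=e_k$ and $\langle Le_k,\sqrt u\rangle\le E_k$, inequality (11) gives

$$Y_k\le CE_k . \tag{13}$$

*Step 3.* The functions $q_j$ with $j\ge k$ have disjoint supports in $\Omega_h\setminus D_k$, where $u=e_k$. The Cauchy–Schwarz inequality, (10), (11) and (13) yield

$$S_k\le Y_k^{1/2}\,\|e_k^{3/4}1_{\Omega_h\setminus D_k}\|_2\le CV_k^\gamma E_k=CV_k^\gamma\,\frac{S_k-S_{k+1}}h . \tag{14}$$

In particular $S_0\le C$, because $q_0=f_h^+$ is bounded.

By Proposition 3 and (11), for every $s>0$,

$$V_k\le|\{0<u\le s\}|+|\{e_k>s\}|\le C(s+h^2)^\eta+Cs^{-3/2}E_k .$$

Take $s=(E_k+h)^{1/3}$ and recall that $V_k$ is bounded. Then $V_k^\gamma\le C(E_k+h)^\theta$ for some $\theta\in(0,1)$. Substituting in (14), we obtain

$$\frac{S_k-S_{k+1}}h\ge C^{-1}\min\big(S_k^{1/(1+\theta)},\,h^{-\theta}S_k\big). \tag{15}$$

*Step 4.* Start at round $k$, with $V_k>0$, and put $p=\theta/(1+\theta)$. We follow the decrease of $S_j$ in three stages.

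By (14) and the monotonicity of $V_j$, after $\lceil V_k^{\gamma/2}/h\rceil$ rounds we have $S_j\le C\exp(-V_k^{-\gamma/2}/C)$. In particular $S_j^p\le CV_k^{\gamma/2}$.

While $S_j\ge h^{1+\theta}$, the minimum in (15) is its first term, and concavity gives $S_j^p-S_{j+1}^p\ge h/C$. So $S_j<h^{1+\theta}$ after at most $CV_k^{\gamma/2}/h+1$ further rounds.

From then on, (15) gives $S_{j+1}\le(1-h^{1-\theta}/C)S_j$. After $C_mh^{\theta-1}\log(1/h)$ more rounds, $S_j\le h^{d+2+3m/2}$.

Finally, (11) gives $h^d(\max e_j)^{3/2}\le CE_j\le CS_j/h$. Hence $\max e_j\le h^m$ for small $h$. Adding the lengths of the three stages proves Lemma 2. ∎

## 7 The proof of Lemma 3

An eliminable set may be very irregular. We first show that a margin $\varepsilon$ in the cost pays for replacing each of its points by a ball.

**Proposition 4.** *For each $\varepsilon\in(0,1]$ there are $r_0,\kappa>0$ with the following property. Let $F$ be eliminable for $f-\varepsilon$ and let $r\le r_0$. Let $W\ge0$ be bounded and lower semicontinuous on $\mathbb R^d$, with $AW+f\le0$ in $F+B_r$. Then*
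$$W(y)\ge\kappa(r^2-|y-x|^2)\qquad(x\in F,\ y\in B(x,r)).$$

*Proof:* Let $w\in\mathcal S(f-\varepsilon)$ have support $F$. Fix $s<r$ and put

$$\tilde w(x)=\max_{|y-x|\le s}w(y).$$

Suppose that a smooth $\varphi$ touches $\tilde w$ from above at $x_0$, where $\tilde w(x_0)=w(y_0)>0$ and $x_0=y_0+s\nu$ with $|\nu|\le1$. We transport $\varphi$ to $y_0$ by a map that matches the two diffusion matrices up to a scalar factor.

Write $\nu=|\nu|\omega$ with $|\omega|=1$. Since $\sigma$ is Lipschitz and uniformly positive, there are a number $\lambda=1+O(s)$ and a rotation $R=I+O(s)$ such that

$$\lambda R^{T}\sigma(x_0)\omega=\sigma(y_0)\omega .$$

The matrix $M=\lambda\sigma(x_0)R\,\sigma(y_0)^{-1}$ then satisfies

$$M\sigma^2(y_0)M^{T}=\lambda^2\sigma^2(x_0),\qquad M^{T}\omega=\omega .$$

Thus $M=I+sB$, where $|B|\le C$ and $\omega^{T}B=0$.

Put $n(y)=\nu+B(y-y_0)$ if $|\nu|<1$. If $|\nu|=1$, let $n(y)$ be this vector divided by its length. In both cases $|n|\le1$ near $y_0$, $\nabla n(y_0)=B$, and $|\nabla^2n(y_0)|\le C$. The function $y\mapsto\varphi(y+sn(y))$ therefore touches $w$ from above at $y_0$.

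Apply the inequality $Aw+f\ge\varepsilon$ to this test function and divide by $\lambda^2$. The terms containing $\nabla^2\varphi$ give exactly $\operatorname{tr}(\sigma^2\nabla^2\varphi)(x_0)$. Since $w\le\psi$, the other terms give

$$A\varphi(x_0)+f(x_0)\ge\varepsilon-Cs\big(1+|\nabla\varphi(x_0)|\big). \tag{16}$$

To remove the gradient term, put $z=\tilde w+s\tilde w^2$. Every test function for $z$ at a point where $z>0$ has the form $\varphi+s\varphi^2$ with $\varphi$ as above. By (16), at the point of contact,

$$A(\varphi+s\varphi^2)\ge(1+2s\varphi)A\varphi+2s|\sigma\nabla\varphi|^2\ge-f+\varepsilon-C's .$$

Hence $z\in\mathcal S(f-\varepsilon/2)$ if $r_0$ is small. Its support lies in $F+B_r$, so $W\ge z$ by comparison.

If $w(x)>0$, then $z>0$ on $B(x,s)$. For $\kappa=\varepsilon/C$, the function $\hat z=z+\kappa(s^2-|\cdot-x|^2)$ satisfies $A\hat z+f\ge0$ in this ball and $\hat z\le W$ on its boundary. So $W\ge\kappa(s^2-|\cdot-x|^2)$ in the ball. Such points $x$ are dense in $F$, and we may let $s\uparrow r$. ∎

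Next we show that an eliminated ball moves by a whole lattice step in one round, with a negligible loss of radius. Below, inclusions in $D_k$ and inequalities for $w_k$ refer to lattice points.

**Proposition 5.** *Let $r\le1$ and $\delta\le\delta_0r/2$. There is $C_\delta$ such that the following holds for all small $h$, all $x\in\mathbb R^d$ and all $s\in[r/2,r]$. If*
$$B(x,s)\subset D_k\quad\text{and}\quad w_k\ge3\Lambda\delta^2\ \text{ on }B(x,s-\delta),$$
*then $B(x+h\xi,\,s-C_\delta h^2)\subset D_{k+1}$ for every $\xi\in J$.*

*Proof:* Let $\ell=s-|\cdot-x|$ and $\chi=\chi_{x,s}$. By (6), for small $h$ we have $A_h\chi>-f_h=A_hw_k$ on the shell $0<\ell\le\delta$. At the outer neighbours of the shell, $\chi\le0\le w_k$. At its inner neighbours, $\chi\le3\Lambda\delta^2\le w_k$. The maximum principle gives $w_k\ge\chi$ on the shell, so

$$w_k\ge\Lambda\delta\min(\ell,\delta)\quad\text{on }B(x,s).$$

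Let $y\in B(x+h\xi,s-C_\delta h^2)$ be a lattice point outside $D_k$. Then $\ell(y-h\xi)\ge C_\delta h^2$, and (2) gives

$$a_k(y)\ge f_h(y)+C^{-1}\Lambda\delta\,C_\delta .$$

This is positive if $C_\delta$ is large. ∎

*Proof of Lemma 3:* Take $r_0$ and $\kappa$ from Proposition 4. Choose $r\le\min(r_0,1)$ so that $f>\varepsilon/2$ on $\{f\ge\varepsilon\}+B_r$. Then $F_0+B_r\subset D_1$ for small $h$, which settles the case $t=0$.

Let $t>0$. Choose $\delta\le\min(\delta_0r/2,\ \kappa r/(15\Lambda))$, and then $\tau=t/n$ so small that $\tau K\subset B_{\delta/4}$. For $0\le i\le n$ put

$$r_i=r-\frac{ir}{4n},\qquad k_i=1+i\lfloor\tau/h\rfloor .$$

We prove by induction on $i$ that, for all small $h$,

$$F_{i\tau}+B_{r_i}\subset D_{k_i}. \tag{17}$$

This holds for $i=0$. Assume it for some $i<n$, and put $F'=F_{(i+1)\tau}$. Let $W$ be the lower limit of $w_{k_i}$. By (5),

$$F'+B_{r_i-\delta/4}\subset F_{i\tau}+B_{r_i},$$

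so $AW+f\le0$ in the set on the left. Proposition 4 gives $W\ge\kappa r\delta/4$ on the compact set $F'+\overline B_{r_i-\delta/2}$. Hence, for small $h$ and all $k\ge k_i$,

$$w_k\ge\kappa r\delta/5\ge3\Lambda\delta^2\quad\text{on }F'+B_{r_i-\delta/2}. \tag{18}$$

Let $x'\in F'$. By (5), $x'=x+\tau\sum_\xi\lambda_\xi\xi$ for some $x\in F_{i\tau}$ and some weights $\lambda_\xi\ge0$ of sum one. Move a centre from $x$ by making $\lfloor\lambda_\xi\lfloor\tau/h\rfloor\rfloor$ steps $h\xi$ for each $\xi$, one step per round. There are at most $k_{i+1}-k_i$ steps, and the last centre is within $O(h)$ of $x'$.

All the centres are within $\delta/4+O(h)<\delta/2$ of $x'$. So (18) supplies the second hypothesis of Proposition 5 at every step, for all radii in $[r/2,r_i]$. Start from $B(x,r_i)\subset D_{k_i}$ and apply that proposition repeatedly. The total loss of radius is $O(h)$. Therefore $B(x',r_{i+1})\subset D_{k_{i+1}}$ for small $h$, uniformly in $x'$. This proves (17) for $i+1$.

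Since $k_n\le1+\lfloor t/h\rfloor$ and $r_n>r/2$, the case $i=n$ proves Lemma 3. ∎
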